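# Short Convergence Proofs for Fast and Accelerated Decentralized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give elementary proofs of the two convergence theorems of Liu et al. for decentralized dual averaging with smooth convex objectives on a fixed connected network. For the fast method (FDDA), one scalar inequality replaces the spectral analysis of a coupled error system. It gives the $O(1/t)$ bound for every stepsize $a\le(1-\beta)^2/(4L)$, where $L$ is the smoothness constant and $\beta$ is the second singular value of the doubly stochastic mixing matrix. This range contains the original one. For the accelerated method (ADDA) on a compact set, a Frank–Wolfe argument replaces the acceleration analysis and gives the $O(1/t^2+1/t)$ bound for every $a>0$. When the gradient trackers start in agreement, as the original proofs assume, we recover the first bound exactly and the second with a smaller constant. Otherwise each bound has one explicit extra term, and examples show that such a term is necessary.

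**Index Terms—** Decentralized optimization, constrained optimization, dual averaging, gradient tracking, Frank–Wolfe method.

## I. INTRODUCTION

In decentralized optimization, agents minimize the sum of their private objectives while talking only to their neighbors. Dual averaging [1] suits the constrained form of this problem, because agents can mix dual variables linearly and enforce the constraint afterwards. Duchi et al. [2] obtained an $O(1/\sqrt t)$ rate in this way for nonsmooth objectives.

For smooth objectives, Liu et al. [3] combined dual averaging with dynamic average consensus [4]. They proved an $O(1/t)$ rate for FDDA [3, Theorem 1] and an $O(1/t^2+1/t)$ rate for ADDA [3, Theorem 2]. The first result has a precursor in [5]. Variants appear in the revised paper [6] and, for composite problems on random networks, in [7]. Each of these constant-stepsize analyses passes through the spectral radius of a $2\times2$ error system. The analysis of ADDA adapts the acceleration argument of [8]. The recent study [9] also mixes dual variables, but concerns stationarity in nonconvex problems.

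How much of this machinery do the two theorems need? We prove both from first principles, with the following simplifications.

- **FDDA needs no matrix analysis.** We take norms over time before combining the two consensus recursions. The consensus error then bounds itself in one scalar inequality.
- **The bound for ADDA needs no acceleration argument.** The quadratic term that the original proof works to cancel is no larger than the network error already in the bound. We estimate it by the diameter of the constraint set. The cancellation disappears, and so does the stepsize condition that it required.

The tools have precedents. Closing a loop of inequalities between norms of sequences is the small-gain approach to gradient tracking [10], [11]. The diameter estimate comes from the analysis of Frank–Wolfe methods. The closest examples are Lan's primal-dual averaging conditional gradient method [12], the related scheme in [13], and the decentralized method in [14]. Reading local gradients as an inexact oracle [15] follows [16], [17]. Our contribution is to show that these tools suffice for the theorems of [3], with no loss in constants or stepsizes.

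**Notation:** A bold letter $\mathbf v$ is the $n\times m$ matrix whose rows are the agents' vectors $v_i$, and $\mathbf 1y$ has all rows equal to $y$. We write $\bar v=\frac1n\sum_iv_i$ and $\tilde{\mathbf v}=\mathbf v-\mathbf 1\bar v$. Norms and inner products are Euclidean (Frobenius for matrices), so $\|\tilde{\mathbf v}\|\le\|\mathbf v\|$.

## II. PROBLEM STATEMENT AND PRELIMINARIES

### A. Problem Statement

Let $X\subseteq\mathbb R^m$ be closed and convex, and let $x^*$ solve

$$\min_{x\in X}\ f(x):=\sum_{i=1}^nf_i(x).$$

**Assumption 1.** Every $f_i$ is convex on $X$, and $\nabla f_i$ is $L$-Lipschitz on $X$, with $L>0$.

**Assumption 2.** The mixing matrix $P$ is doubly stochastic. Its entries are positive on the diagonal and on the edges of a connected undirected graph, and zero elsewhere.

The next assumption is used only for ADDA.

**Assumption 3.** The set $X$ has finite diameter $D$.

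Under Assumption 2, $P^TP$ is symmetric, stochastic and irreducible. Hence the second singular value $\beta$ of $P$ is less than 1. Multiplication by $P$ preserves means and satisfies

$$\|P\tilde{\mathbf v}\|\le\beta\|\tilde{\mathbf v}\|.\tag{1}$$

### B. Preliminaries

Fix a differentiable, 1-strongly convex function $d$ on $X$, with minimizer $x_0$ and $d(x_0)=0$. Define

$$\pi(z)=\arg\min_{x\in X}\{\langle z,x\rangle+d(x)\}.$$

This is the map written $\nabla d^*(-z)$ in [3]. It acts on matrices row by row. Strong convexity and the minimality of $w=\pi(z)$ give

$$\langle z,w-x\rangle\le d(x)-d(w)-\tfrac12\|x-w\|^2\qquad(x\in X).\tag{2}$$

**Lemma 1** (see [1]). $\|\pi(z)-\pi(z')\|\le\|z-z'\|$.

*Proof.* Let $w=\pi(z)$ and $w'=\pi(z')$. Adding (2) for $(z,x)=(z,w')$ and $(z',w)$ gives $\|w-w'\|^2\le\langle z-z',w'-w\rangle$. Apply the Cauchy–Schwarz inequality. ∎

## III. THE ALGORITHMS

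Both methods of [3] evaluate gradients at points $\mathbf x_k\in X^n$, starting from $\mathbf x_0=\mathbf 1x_0$. Let $\nabla_k$ have rows $\nabla f_i(x_{i,k})$, and let $g_k$ be the mean of these rows. The agents track $g_k$ by

$$\mathbf s_k=P\mathbf s_{k-1}+\nabla_k-\nabla_{k-1}.\tag{3}$$

We allow any $\mathbf s_0$ with mean $g_0$, and put

$$\delta=\|\mathbf s_0-\mathbf 1g_0\|.$$

The algorithm listings in [3] set $\mathbf s_0=\nabla_0$, while the proofs of Lemmas 4 and 6 there also use $\mathbf s_0=\mathbf 1g_0$. The theorems of [3] therefore concern the case $\delta=0$, and Section V shows that they can fail otherwise. Our statements cover both initializations.

### A. Fast Decentralized Dual Averaging

Given $a>0$ and $\mathbf z_0=0$, FDDA combines (3) with

$$\mathbf z_k=P\mathbf z_{k-1}+a\mathbf s_{k-1},\qquad \mathbf x_k=\pi(\mathbf z_k).\tag{4}$$

In [3] this is written as $\mathbf z_k=a\sum_{l<k}\mathbf h_l$, where $\mathbf h_0=\mathbf s_0$ and $\mathbf h_l=P\mathbf h_{l-1}+\mathbf s_l-\mathbf s_{l-1}$. Summing that recursion gives (4).

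### B. Accelerated Decentralized Dual Averaging

Given $a>0$, set $A_0=0$ and, for $k\ge1$,

$$a_k=a(k+1),\qquad A_k=\sum_{l=1}^ka_l=\frac{ak(k+3)}2,\qquad \theta_k=\frac{a_k}{A_k}\le\frac2{k+1}.$$

Starting from $\mathbf v_0=\mathbf w_0=\mathbf 1x_0$ and $\mathbf z_0=0$, ADDA combines (3) with

$$\begin{aligned}
\mathbf x_k&=(1-\theta_k)P\mathbf v_{k-1}+\theta_k\mathbf w_{k-1},\\
\mathbf z_k&=\mathbf z_{k-1}+a_k\mathbf s_k,\qquad \mathbf w_k=\pi(\mathbf z_k),\\
\mathbf v_k&=(1-\theta_k)P\mathbf v_{k-1}+\theta_k\mathbf w_k.
\end{aligned}\tag{5}$$

Here $\mathbf x,\mathbf v,\mathbf w$ are the variables $x^{[1]},x^{[2]},\hat x$ of [3]. Their rows lie in $X$ by convexity. The dual sum starts at $k=1$, as in [6]. The Appendix shows that our bound is unchanged if it starts at $k=0$.

### C. Comparison with Existing Analyses

For FDDA, the proofs in [3], [5] form a two-dimensional recursion, compute its eigenvalues, invoke a formula for matrix powers, and estimate a squared convolution. Lemma 5 below replaces all of these steps by the triangle inequality. The descent step that follows it is the one in [3], [5].

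For ADDA, the proof in [3] linearizes $f$ at the mean query point and converts that gradient to the tracked ones. It then cancels the movement of $\mathbf w_k$ against the strong convexity of $d$. Its consensus estimates are inductions split at time $\lceil3/(1-\beta)\rceil$. We linearize each $f_i$ where its gradient was computed and make no cancellation. The consensus estimates reduce to a one-line induction and a geometric series.

## IV. CONVERGENCE ANALYSIS

### A. Supporting Lemmas

Assumptions 1 and 2 hold throughout this section. The following three standard facts serve both algorithms.

**Lemma 2.** We have $\bar s_k=g_k$ for $k\ge0$, $\|\tilde{\mathbf s}_0\|=\delta$, and

$$\|\tilde{\mathbf s}_k\|\le\beta\|\tilde{\mathbf s}_{k-1}\|+L\|\mathbf x_k-\mathbf x_{k-1}\|\qquad(k\ge1).\tag{6}$$

*Proof.* Averaging (3) shows that $\bar s_k-g_k$ is constant, hence zero. For (6), subtract the mean from (3) and use (1) and Assumption 1. ∎

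The next fact is the "be the leader" inequality [18] in its strongly convex form; compare [3, Lemma 3].

**Lemma 3.** Let $z_0=0$, let $z_1,\dots,z_t\in\mathbb R^m$, and put $w_k=\pi(z_k)$. Then

$$\sum_{k=1}^t\langle z_k-z_{k-1},w_k-x^*\rangle\le d(x^*)-\frac12\sum_{k=1}^t\|w_k-w_{k-1}\|^2.$$

*Proof.* Set $w_{t+1}=x^*$. Summation by parts turns the left side into $\sum_{k=0}^t\langle z_k,w_k-w_{k+1}\rangle$. Apply (2) to each term. The values of $d$ telescope to $d(x^*)-d(x_0)=d(x^*)$, and we discard the last negative square. ∎

The last fact is the inexact-oracle inequality [15]–[17].

**Lemma 4.** For all $x,y\in X$ and $k\ge0$,

$$f(y)-f(x)\le n\langle g_k,y-x\rangle+\frac L2\|\mathbf 1y-\mathbf x_k\|^2.$$

*Proof.* Let $\ell_i$ be the linearization of $f_i$ at $x_{i,k}$. Smoothness gives $f_i(y)\le\ell_i(y)+\frac L2\|y-x_{i,k}\|^2$, and convexity gives $f_i(x)\ge\ell_i(x)$. Subtract and sum over $i$. ∎

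### B. Convergence Analysis for FDDA

By (4) and Lemma 2, $\bar z_k=a\sum_{l<k}g_l$. Thus $y_k=\pi(\bar z_k)$ is the reference sequence of [3]. Fix $t\ge1$, and define the consensus error $E$ and the movement $Y$ by

$$E^2=\sum_{k=0}^t\|\mathbf x_k-\mathbf 1y_k\|^2,\qquad Y^2=n\sum_{k=1}^t\|y_k-y_{k-1}\|^2.$$

**Lemma 5.** If $a\le(1-\beta)^2/(4L)$, then $2E\le Y+\delta/L$.

*Proof.* Let $Z^2=\sum_{k=0}^t\|\tilde{\mathbf z}_k\|^2$ and $S^2=\sum_{k=0}^t\|\tilde{\mathbf s}_k\|^2$. Lemma 1 gives $E\le Z$. Inserting $\mathbf 1y_k$ and $\mathbf 1y_{k-1}$ shows that the sequence $(\mathbf x_k-\mathbf x_{k-1})_{k=1}^t$ has $\ell_2$ norm at most $Y+2E$.

By (1) and (4), $\|\tilde{\mathbf z}_k\|\le\beta\|\tilde{\mathbf z}_{k-1}\|+a\|\tilde{\mathbf s}_{k-1}\|$. Taking $\ell_2$ norms over time here and in (6), we get

$$Z\le\beta Z+aS,\qquad S\le\delta+\beta S+L(Y+2E).$$

Therefore

$$E\le Z\le\frac{a\,\big(\delta+L(Y+2E)\big)}{(1-\beta)^2}\le\frac{\delta/L+Y+2E}4,$$

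which rearranges to the claim. ∎

**Theorem 1.** Under Assumptions 1 and 2, run FDDA with $0<a\le(1-\beta)^2/(4L)$. Put $C=nd(x^*)+\delta^2/(4L^2)$. For every $t\ge1$, the averages $\hat y_t=\frac1t\sum_{k=1}^ty_k$ and $\hat{\mathbf x}_t=\frac1t\sum_{k=1}^t\mathbf x_k$ satisfy

$$f(\hat y_t)-f(x^*)\le\frac C{at},\qquad \|\hat{\mathbf x}_t-\mathbf 1\hat y_t\|^2\le\frac{4C}t.$$

*Proof.* Since $ag_{k-1}=\bar z_k-\bar z_{k-1}$, Lemma 4 gives

$$a\big(f(y_k)-f(x^*)\big)\le n\langle\bar z_k-\bar z_{k-1},y_k-x^*\rangle+\frac{aL}2\|\mathbf 1y_k-\mathbf x_{k-1}\|^2.$$

The sequence $(\mathbf 1y_k-\mathbf x_{k-1})_{k=1}^t$ has $\ell_2$ norm at most $Y+E$. Sum over $k$, and use Lemma 3 and $aL\le1/4$:

$$a\sum_{k=1}^t\big(f(y_k)-f(x^*)\big)\le nd(x^*)-\frac{Y^2}2+\frac{(Y+E)^2}8\le nd(x^*)+\frac{E^2-Y^2}4.$$

Lemma 5 implies $2E^2\le Y^2+\delta^2/L^2$. Hence

$$a\sum_{k=1}^t\big(f(y_k)-f(x^*)\big)+\frac{E^2}4\le C.$$

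Both terms on the left are nonnegative, so Jensen's inequality gives both claims. ∎

**Remark 1** (Theorem 1 contains [3, Theorem 1]). For $\delta=0$ our bound is $nd(x^*)/(at)$, exactly as in [3]. The hypotheses there are $\rho<1$ and

$$1+\tau+\frac{1+1/\tau}{(1-\rho)^2}\le\frac1{aL}\quad\text{for some }\tau>0,$$

where $\rho$ is the spectral radius of

$$\begin{bmatrix}\beta&a\\L(1+\beta)&\beta+aL\end{bmatrix}.$$

These hypotheses force $\sqrt{aL}\le1-\rho$. The characteristic polynomial $(\lambda-\beta)^2-aL(1+\lambda)$ is negative at $\lambda=\beta+\sqrt{aL}$, so also $\sqrt{aL}<\rho-\beta$. Adding gives $2\sqrt{aL}<1-\beta$. Thus Theorem 1 admits every stepsize admitted in [3].

### C. Convergence Analysis for ADDA

Let Assumption 3 hold. Write $R=\sqrt nD$ for the diameter of $X^n$, and put $T=1/(1-\beta)$. Averaging (5) gives

$$\bar v_k=(1-\theta_k)\bar v_{k-1}+\theta_k\bar w_k.\tag{7}$$

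**Lemma 6.** For $k\ge1$, each of $\tilde{\mathbf v}_k$, $\ \mathbf x_k-\mathbf 1\bar v_k$ and $\mathbf x_k-\mathbf 1\bar v_{k-1}$ has norm at most $\theta_kRT$.

*Proof.* By (5) and (7), each has the form $(A_{k-1}P\tilde{\mathbf v}_{k-1}+a_k\boldsymbol\xi)/A_k$, where $\boldsymbol\xi$ is, respectively,

$$\mathbf w_k-\mathbf 1\bar w_k,\qquad \mathbf w_{k-1}-\mathbf 1\bar w_k,\qquad \mathbf w_{k-1}-\mathbf 1\bar v_{k-1}.$$

In each case $\|\boldsymbol\xi\|\le R$. We also have $A_{k-1}\|\tilde{\mathbf v}_{k-1}\|\le a_kRT$: for $k=1$ because $A_0=0$, and afterwards by induction, since $a_{k-1}\le a_k$. So the numerator has norm at most $a_kR(\beta T+1)=a_kRT$. ∎

**Lemma 7.** For $t\ge1$,

$$\sum_{k=0}^t(k+1)\|\tilde{\mathbf s}_k\|\le T^2\big(\delta+5LR(t-1)\big).$$

*Proof.* Let $r_j=\|\mathbf x_j-\mathbf x_{j-1}\|\le R$. Since $\theta_1=1$, we have $r_1=0$. For $j\ge2$, inserting $\mathbf 1\bar v_{j-1}$ and using Lemma 6 gives $r_j\le(\theta_j+\theta_{j-1})RT\le4RT/j$. Unrolling (6) yields

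$$\|\tilde{\mathbf s}_k\|\le\beta^k\delta+L\sum_{j=2}^k\beta^{k-j}r_j.$$

Since $\sum_{k\ge j}(k+1)\beta^{k-j}=jT+T^2$, the sum in the lemma is at most

$$T^2\delta+L\sum_{j=2}^t(jr_jT+r_jT^2)\le T^2\delta+L(t-1)(4RT^2+RT^2).\qquad∎$$

**Theorem 2.** Under Assumptions 1–3, run ADDA with any $a>0$. For every $t\ge1$,

$$f(\bar v_t)-f(x^*)\le\frac{nd(x^*)}{A_t}+\frac{a\,\big(6nLD^2\,t+\sqrt nD\,\delta\big)}{(1-\beta)^2A_t}.\tag{8}$$

*Proof.* Let $\Delta_k=f(\bar v_k)-f(x^*)$. Apply Lemma 4 with $y=\bar v_k$ and $x=(1-\theta_k)\bar v_{k-1}+\theta_kx^*$. By (7), $y-x=\theta_k(\bar w_k-x^*)$. By convexity, $f(x)-f(x^*)\le(1-\theta_k)\Delta_{k-1}$. Multiplying by $A_k$ and using Lemma 6, we obtain

$$\begin{aligned}
A_k\Delta_k-A_{k-1}\Delta_{k-1}
&\le a_k\langle\mathbf 1g_k,\mathbf w_k-\mathbf 1x^*\rangle+\tfrac L2a_k\theta_kR^2T^2\\
&\le a_k\langle\mathbf s_k,\mathbf w_k-\mathbf 1x^*\rangle+a_kR\|\tilde{\mathbf s}_k\|+aLR^2T^2.
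\end{aligned}\tag{9}$$

The second line uses $\mathbf 1g_k=\mathbf s_k-\tilde{\mathbf s}_k$ and $a_k\theta_k\le2a$.

Now sum (9) over $k=1,\dots,t$. Lemma 3, applied to each agent, bounds the sum of the inner products by $nd(x^*)$. Lemma 7 bounds the sum of the middle terms. Hence

$$A_t\Delta_t\le nd(x^*)+aRT^2\big(\delta+(6t-5)LR\big),\tag{10}$$

which implies (8). ∎

**Remark 2** (Theorem 2 contains [3, Theorem 2]). That theorem assumes $a<1/(2L(1+2\gamma))$ for some $\gamma>0$. Its bound has the form $nd(x^*)/A_t+Kt/A_t$, where $K$ is a sum of nonnegative terms, one of which is

$$\frac{(2+\gamma+3/\gamma)\,C_p^2}{2(1+2\gamma)}.$$

Here $C_p=\lceil3/(1-\beta)\rceil\sqrt nD\ge3RT$ is the consensus constant, whose value we quote from [6, Theorem 2]. For $\delta=0$ and such $a$, the coefficient of $t/A_t$ in (8) is

$$6aLR^2T^2\le\frac{(2/3)\,C_p^2}{2(1+2\gamma)}\le\frac K3.$$

So (8) implies the original bound with a smaller constant.

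## V. EXAMPLES

Two examples show that the dependence on $\delta$ cannot be deleted from either theorem. Both use $n=2$, $m=1$, $L=1$, $d(x)=x^2/2$, the local initialization $\mathbf s_0=\nabla_0$, and

$$P=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix}.$$

In both, $x^*=x_0=0$, so $d(x^*)=0$.

*FDDA.* Take $X=[-1,1]$, $f_1(x)=x^2/2+x$, $f_2(x)=-x$, and any $a\in(0,1]$. Then $g_0=0$, $\mathbf x_1=(-a,a)^T$ and $g_1=-a/2$. It follows that $y_1=0$ and $y_2=a^2/2$. Hence $f(\hat y_2)-f(x^*)>0=nd(x^*)/(2a)$.

*ADDA.* Take $X=[0,1]$, $f_1(x)=5cx$ and $f_2(x)=-3cx$, with $c\ge1/(2a)$. Then $\mathbf s_1=(3c,-c)^T$ and $\mathbf v_1=\mathbf w_1=(0,1)^T$, so $f(\bar v_1)-f(x^*)=c$. This is unbounded in $c$, while $a$, $n$, $L$, $D$, $\beta$ and $d(x^*)$ stay fixed.

The revised paper [6] includes an initialization term in the bound for its variant of FDDA.

## VI. CONCLUSION

Both convergence theorems of [3] follow from the dual averaging inequality, the inexact-oracle inequality and the contraction of the mixing matrix. For FDDA, one scalar estimate shows that the consensus error is absorbed by the negative term of dual averaging. For ADDA on a compact set, that negative term is never used, which is why every stepsize is allowed. We have treated fixed networks only, and have not considered the random-network extensions in [3], [7].

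## APPENDIX: STARTING THE DUAL SUM OF ADDA AT ZERO

The dual update in [3] can also be read as including a term with weight $a_0=a$. This amounts to taking $\mathbf z_0=a\mathbf s_0$ in (5), still with $\mathbf w_0=\mathbf 1x_0$. Lemmas 6 and 7 and inequality (9) are unaffected.

Put $\mathbf p=\pi(a\mathbf s_0)$. Lemma 3, applied to each row of the sequence $0,\mathbf z_0,\dots,\mathbf z_t$, gives

$$\sum_{k=1}^ta_k\langle\mathbf s_k,\mathbf w_k-\mathbf 1x^*\rangle\le nd(x^*)-a\langle\mathbf s_0,\mathbf p-\mathbf 1x^*\rangle.$$

Lemma 4 and $f(\bar p)\ge f(x^*)$ give $-n\langle g_0,\bar p-x^*\rangle\le LR^2/2$. The new term is therefore at most $aR\delta+aLR^2/2$. The part $aR\delta$ is already counted in (10), because the sum in Lemma 7 includes $k=0$. The other part raises $6t-5$ in (10) by at most $1/2$. So (8) still holds.

## REFERENCES

[1] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Mathematical Programming*, vol. 120, pp. 221–259, 2009.

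[2] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Transactions on Automatic Control*, vol. 57, pp. 592–606, 2012.

[3] C. Liu et al., early version of [6], presenting the algorithms FDDA and ADDA, 2020. Statement numbers cited from [3] refer to this version.

[4] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, pp. 322–329, 2010.

[5] C. Liu, H. Li, and Y. Shi, "Towards an $O(1/t)$ convergence rate for distributed dual averaging," arXiv:1911.05979, 2019.

[6] C. Liu, Y. Shi, H. Li, and W. Du, "Accelerated dual averaging methods for decentralized constrained optimization," arXiv:2007.05141, revised version.

[7] C. Liu, Z. Zhou, J. Pei, Y. Zhang, and Y. Shi, "Decentralized composite optimization in stochastic networks: A dual averaging approach with linear convergence," arXiv:2106.14075, 2021.

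[8] M. Cohen, J. Diakonikolas, and L. Orecchia, "On acceleration with noise-corrupted gradients," in *International Conference on Machine Learning*, 2018, pp. 1019–1028.

[9] J. Qiu, Z. Zeng, L. Mei, and J. Zhang, "A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis," arXiv:2603.12838, 2026.

[10] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *IEEE Conference on Decision and Control*, 2015.

[11] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, vol. 27, pp. 2597–2633, 2017.

[12] G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550, 2013.

[13] Y. Nesterov, "Complexity bounds for primal-dual methods minimizing the model of objective function," *Mathematical Programming*, vol. 171, pp. 311–330, 2018.

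[14] H.-T. Wai, J. Lafond, A. Scaglione, and E. Moulines, "Decentralized Frank–Wolfe algorithm for convex and nonconvex problems," *IEEE Transactions on Automatic Control*, vol. 62, pp. 5522–5537, 2017.

[15] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Mathematical Programming*, vol. 146, pp. 37–75, 2014.

[16] D. Jakovetić, J. Xavier, and J. M. F. Moura, "Fast distributed gradient methods," *IEEE Transactions on Automatic Control*, vol. 59, pp. 1131–1146, 2014.

[17] G. Qu and N. Li, "Accelerated distributed Nesterov gradient descent," arXiv:1705.07176, 2017.

[18] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, vol. 71, pp. 291–307, 2005.
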